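\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}

\title{Short Proofs for Learning Linear Separators under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Balcan, Haghtalab and Urner showed that hinge loss minimization in a sequence of shrinking bands learns linear separators over the uniform distribution on the ball, under Massart noise of a small constant rate. Their algorithm reaches excess error $\epsilon$ in polynomial time and $O(\log\frac1\epsilon)$ rounds of label queries. We derive this theorem, with its original parameters, from one short lemma. The lemma applies Markov's inequality to a three-dimensional projection. It makes the usual tail estimate for the error outside the band unnecessary, and it also supplies the initial hypothesis.

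If the algorithm may be changed, the proof becomes shorter still. In about half a page we show that stepping along the label-weighted average of the band meets the same bounds for every constant noise rate below $1/2$.
\end{abstract}

\section{Introduction}

\noindent{\bf Overview}~~
Under Massart (or bounded) noise, the label that a target halfspace gives to a point $x$ is reversed with an unknown probability $\eta(x)\le\eta<1/2$. Awasthi, Balcan, Haghtalab and Urner~\cite{ABHU} gave the first efficient learner with arbitrarily small excess error in this model. They assume the uniform distribution on the unit ball of $\R^d$ and $\eta<1.8\times10^{-6}$. Their learner is active: it runs for $O(\log\frac1\epsilon)$ rounds and queries $O(d(d+\log\frac k\delta))$ labels in round $k$. The purpose of this paper is to prove their theorem simply.

\smallskip
\noindent{\bf Motivation}~~
The proof in~\cite{ABHU} bounds the error of each new hypothesis separately inside and outside a band. It uses six lemmas, imports further estimates from~\cite{ABL}, and relies on the malicious noise learner of~\cite{KLS} for a starting point. Its constants need careful tuning, since the induction closes with the inequality $0.998573<1-10^{-8}$. Later active learners have simpler updates, but their analyses follow a random trajectory with martingale or regret bounds. For this theorem, none of that is needed.

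\smallskip
\noindent{\bf Our Results}~~
The theorem of~\cite{ABHU} is a statement about a particular algorithm, though it is usually quoted as saying that some algorithm meets its bounds. We treat both forms, with two independent proofs.

Section~\ref{sec:hinge} proves the statement about the algorithm. The idea is that the band captures a fixed \emph{fraction} of the region where the new hypothesis disagrees with the target, however small that region is. The error in the band therefore controls the whole error. This gives a single inequality (Lemma~\ref{lem:hinge}) that serves as both the base case and the inductive step. It has enough slack to show that the same rounds shrink the bound on the angle by a factor $2/3$, even for $\eta=10^{-5}$.

Section~\ref{sec:average} proves the existence statement for every $\eta<1/2$. Each round computes one average and takes one step. The analysis consists of a one-dimensional density bound and the expansion of a square.

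Both proofs use only the one-dimensional marginals of the ball and textbook concentration bounds. These are stated in Section~\ref{sec:prelim}, and none of them concerns label noise.

\smallskip
\noindent{\bf Related Work}~~
Margin-based sampling goes back to~\cite{DKM,BBZ}. Localized hinge loss minimization is due to Awasthi, Balcan and Long~\cite{ABL}. From~\cite{ABL,ABHU} we keep the plan of bounding mistakes by the clean hinge loss and paying separately for flipped labels. The proof of Lemma~5 in~\cite{ABHU} observes that if the \emph{old} hypothesis and a nearby vector disagree on a point outside the band, then the point has a long planar projection. We apply the same observation in three dimensions, to the \emph{new} hypothesis and the target. The loss then becomes multiplicative instead of additive, so a second moment can replace the tail integral. The later exposition~\cite{BH} retains the additive split. Label bounds nearly linear in $d$ for algorithms of this type are known~\cite{HKY,Zhang}.

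All noise rates below $1/2$ were first handled in~\cite{ABHZ}, by polynomial regression. Yan and Zhang~\cite{YZ} use a modified Perceptron. They control its angles by martingale concentration and need a separate procedure to obtain an acute starting angle. Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ} combine a lemma on stationary points with the convergence of non-convex SGD. Their learner uses $\mathrm{poly}(1/\epsilon)$ labels, so it does not give the label bound of~\cite{ABHU}. Zhang, Shen and Awasthi~\cite{ZSA} and Zhang and Li~\cite{ZL} use a regret bound, concentration along the trajectory, an online-to-batch conversion and a two-stage initialization.

These last three papers are the closest to Section~\ref{sec:average}, and the update used there is not new. Its direction is the descent direction of the ramp loss of~\cite{DKTZ}, and the tangential part of the mean update of~\cite{ZL}. Measuring progress through the mean of $|w^*\cdot x|$ over the band comes from~\cite{ZSA,ZL}, and \cite{ZSA} also starts from the \textsf{Average} algorithm~\cite{Servedio}. Contraction by normalized tangent steps has been used under other noise models~\cite{DDKWZ,DKMa}. Our contribution in that section is the short complete analysis. The works~\cite{YZ,DKTZ,ZSA,ZL} prove more than we do in other respects: they treat broader distributions, or have a better dependence on $1-2\eta$.

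\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and let $x$ be uniform on the unit ball of $\R^d$. The target is a unit vector $w^*$, and the clean label of $x$ is $y^*=\sign(w^*\cdot x)$. The observed label $y\in\{-1,1\}$ satisfies the Massart condition with parameter $\beta\in(0,1]$:
\[
\Pr[y\ne y^*\mid x]\le\eta=\frac{1-\beta}{2}\qquad\text{for all }x.
\]
The learner draws unlabeled points and chooses which labels to query. We write $\err(v)=\Pr[\sign(v\cdot x)\ne y]$, and $\theta(v,w^*)$ for the angle between $v$ and $w^*$, with $\theta(0,w^*)=\pi$. By rotation invariance,
\begin{equation}\label{eq:angle}
\err(v)-\err(w^*)\le\Pr[(v\cdot x)(w^*\cdot x)\le0]=\frac{\theta(v,w^*)}{\pi}.
\end{equation}
The band around $w$ is $S_{w,b}=\{x:|w\cdot x|\le b\}$. The hinge loss is $\ell_\tau(v,x,y)=(1-y\,(v\cdot x)/\tau)_+$, and $\ell_\tau(v,W)$ is its average over a sample $W$.

We use two standard facts. The first is verified in Appendix~\ref{app:ball}.

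\begin{fact}\label{fact:ball}
Let $u$ and $w$ be unit vectors.
\begin{enumerate}
\item[(a)] The variable $\sqrt d\,(u\cdot x)$ has second moment at most $1$ and density at most $1/2$. If $u\perp w$, the same holds conditionally on $w\cdot x=a$, for any $|a|\le1/2$.
\item[(b)] If $0<b\le2/\sqrt d$, then $b\sqrt d/3\le\Pr[S_{w,b}]\le b\sqrt d$.
\end{enumerate}
\end{fact}

The second is the Rademacher bound for Lipschitz functions of linear forms~\cite[Theorem~26.5, Lemmas~26.9 and~26.10]{SB}.

\begin{fact}\label{fact:rad}
Let $(x_i,y_i)$, $i\le m$, be i.i.d.\ from any distribution with $\|x\|\le1$. For each $(x,y)$, let $\phi_{x,y}:\R\to\R$ be $L$-Lipschitz with $\phi_{x,y}(0)=0$. With probability at least $1-\delta$, every $u$ with $\|u\|\le B$ satisfies
\[
\E\,\phi_{x,y}(u\cdot x)-\frac1m\sum_{i=1}^m\phi_{x_i,y_i}(u\cdot x_i)\le LB\,\frac{2+\sqrt{2\ln(2/\delta)}}{\sqrt m}.
\]
\end{fact}

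Both algorithms sample bands by rejection. By Fact~\ref{fact:ball}(b) and the Chernoff bound, with probability at least $1-\delta$ it takes at most
\begin{equation}\label{eq:reject}
O\left(\frac{m+\log(1/\delta)}{b\sqrt d}\right)
\end{equation}
unlabeled draws to collect $m$ points of $S_{w,b}$. We count the initialization as round $0$. In round $k$ we apply Fact~\ref{fact:rad} and~\eqref{eq:reject}, conditionally on the earlier rounds, with failure probability $\delta_k=\frac{\delta}{2(k+1)(k+2)}$. Since $\sum_{k\ge0}2\delta_k=\delta$, the proofs may assume that none of these applications fails. An algorithm that exceeds its budget of draws simply stops.

\section{Hinge Loss Minimization in the Band}\label{sec:hinge}

The main theorem is the following.

\begin{theorem}\label{thm:main}
Suppose $\beta\ge1-2\times10^{-5}$. Fix a constant $\lambda\in(0,1/3]$ and set
\[
\alpha_k=0.038709\,\pi(1-\lambda)^{k-1},\qquad
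b_{k-1}=\frac{2.3463\,\alpha_k}{\sqrt d},\qquad
\tau_k=\sqrt{2.50306}\,(3.6\times10^{-6})^{1/4}\,b_{k-1}.
\]
For all $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:hinge} outputs a halfspace of excess error at most $\epsilon$ with probability at least $1-\delta$. It has $s=O(\log\frac1\epsilon)$ rounds and takes time $\mathrm{poly}(d,\frac1\epsilon,\log\frac1\delta)$. Round $k$ uses $m_k=O(d\log\frac{k+2}{\delta})$ labels (any larger number also gives the error guarantee) and $n_k=O((1-\lambda)^{-k}m_k)$ unlabeled points.
\end{theorem}

Theorem~1 of~\cite{ABHU} is the case $\beta>1-3.6\times10^{-6}$ and $\lambda=10^{-8}$, with the weaker bounds $m_k=O(d(d+\log\frac k\delta))$ and $n_k=\mathrm{poly}(d,\exp(k),\log\frac1\delta)$. As there, the algorithm is not told $\beta$.

\begin{algorithm}[h]
\caption{\textsc{Localized Hinge Loss Minimization}~\cite{ABL,ABHU}}\label{alg:hinge}
\begin{enumerate}
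\item Find a unit vector $w_0$ with $\theta(w_0,w^*)\le\alpha_1$.
\item For $k=1,\dots,s=\lceil\log_{1/(1-\lambda)}\frac1\epsilon\rceil$:
\begin{enumerate}
\item Collect $m_k$ fresh points of $S_{w_{k-1},b_{k-1}}$ and query their labels. Call this sample $W$.
\item Find $v_k$ with $\|v_k-w_{k-1}\|\le\alpha_k$ such that $\ell_{\tau_k}(v_k,W)\le\ell_{\tau_k}(u,W)+10^{-8}$ for every unit vector $u$ within angle $\alpha_k$ of $w_{k-1}$.
\item Set $w_k=v_k/\|v_k\|$.
\end{enumerate}
\item Output $w_s$.
\end{enumerate}
\end{algorithm}

For Step~1, \cite{ABHU} calls the learner of~\cite{KLS}. Our analysis of the loop applies to any $w_0$ that meets the angle bound, and we show that one more hinge loss minimization provides it, so nothing from~\cite{KLS} is assumed. Also, the pseudocode in~\cite{ABHU} samples the whole ball when $k=1$, while its text samples the band. We cover both versions.

\medskip
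\noindent{\bf Overview of the analysis:}
A round involves three vectors: the old hypothesis $w$, the new hypothesis $v$, and $w^*$. Project $x$ onto their span. Whether $v$ and $w^*$ disagree depends only on the direction of the projection. A point of disagreement lies in the band whenever its projection is short. Since length and direction are independent, the band contains a constant fraction of the disagreement. The same length also bounds the effect of a flipped label on the hinge loss.

\subsection*{Proof of Theorem~\ref{thm:main} and its lemma}

\begin{lemma}\label{lem:hinge}
Let $\alpha,t>0$, and let $w,v\in\R^d$ satisfy $\|w^*-w\|\le\alpha$ and $\|v-w\|\le\alpha$. Let $S=S_{w,b}$ with $b\ge2.3463\,\alpha/\sqrt d$, and let $p=\Pr[S]$. Put $\tau=t\alpha/\sqrt d$ and $\Delta=\ell_\tau(v,x,y)-\ell_\tau(w^*,x,y)$. Then
\[
\frac{\theta(v,w^*)}{7}\le\frac{t\alpha}{2}+p\left(\E[\Delta\mid S]+\frac{7\eta}{t}\right).
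\]
\end{lemma}

\begin{proof}
Write the orthogonal projection of $x$ onto $\mathrm{span}(w,v,w^*)$ as $RU$, where $R\ge0$ and $\|U\|=1$. By rotation invariance $R$ and $U$ are independent, and $\E R^2\le3/d$ by Fact~\ref{fact:ball}(a). Given $U$, the event $S$ says that $R\le b/|w\cdot U|$, which can only lower the mean of $R$. Hence
\begin{equation}\label{eq:radius}
\E[R\mid S]\le\E R\le\sqrt{3/d}.
\end{equation}

Let $A$ be the event $(v\cdot x)(w^*\cdot x)\le0$, which depends only on $U$. On $A$, some $u$ on the segment from $v$ to $w^*$ has $u\cdot x=0$, and so $|w\cdot x|=|(w-u)\cdot x|\le\alpha R$. By independence, \eqref{eq:angle}, and Markov's inequality for $R^2$,
\begin{equation}\label{eq:capture}
\Pr[A\cap S]\ge\Pr[A]\,\Pr[R\le b/\alpha]\ge\frac{\theta(v,w^*)}{\pi}\left(1-\frac{3}{2.3463^2}\right)\ge\frac{\theta(v,w^*)}{7}.
\end{equation}

With the clean label, $v$ has loss at least $1$ almost everywhere on $A$, and $w^*$ has loss $(1-|w^*\cdot x|/\tau)_+$. With either label, $|\Delta|\le|(v-w^*)\cdot x|/\tau\le2\sqrt d\,R/t$, so a flip changes $\Delta$ by at most $4\sqrt d\,R/t$. Therefore
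\[
\E[\Delta\mid x]\ge\mathbf 1_A-\left(1-\frac{|w^*\cdot x|}{\tau}\right)_+-\frac{4\eta\sqrt d\,R}{t}.
\]
Multiply by $\mathbf 1_S$ and take expectations. The first term gives at least $\theta(v,w^*)/7$, by~\eqref{eq:capture}. The second costs at most $\tau\sqrt d/2=t\alpha/2$, since $\int(1-|z|/\tau)_+\,dz=\tau$ and $w^*\cdot x$ has density at most $\sqrt d/2$. The third costs at most $4\sqrt3\,\eta p/t\le7\eta p/t$, by~\eqref{eq:radius}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that round $k$ is in the setting of Lemma~\ref{lem:hinge} with $t\ge0.02$, and let $W$ consist of $m_k$ labeled examples from $S$. Apply Fact~\ref{fact:rad} with $u=v-w^*$, $B=2\alpha$, $L=1/\tau$ and
\[
\phi_{x,y}(z)=\big(1-y\,(w^*\cdot x+z)/\tau\big)_+-\ell_\tau(w^*,x,y),
\]
so that $\phi_{x,y}(u\cdot x)=\Delta$. As $LB=2\sqrt d/t$, some $m_k=O(d\log\frac{k+2}{\delta})$ makes the deviation at most $10^{-4}$. Then every $v$ with $\|v-w\|\le\alpha$ and $\ell_\tau(v,W)\le\ell_\tau(w^*,W)+10^{-8}$ has $\E[\Delta\mid S]\le10^{-3}$. Since $\eta\le10^{-5}$, Lemma~\ref{lem:hinge} gives
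\begin{equation}\label{eq:round}
\theta(v,w^*)\le3.5\,t\alpha+7p\left(10^{-3}+\frac{7\times10^{-5}}{t}\right).
\end{equation}

For Step~1, take $w=0$, $\alpha=1$ and $t=0.02$. The band is the whole ball, so $p=1$. Let $v$ minimize the empirical hinge loss over $\|v\|\le1$ to within $10^{-8}$. By~\eqref{eq:round}, $\theta(v,w^*)\le0.07+0.0315<0.12<\alpha_1$. In particular $v\ne0$, and we may set $w_0=v/\|v\|$.

Now assume $\theta(w_{k-1},w^*)\le\alpha_k$. Then $\|w^*-w_{k-1}\|\le\alpha_k$, and $w^*$ is one of the vectors $u$ in Step~2(b). So~\eqref{eq:round} applies with $w=w_{k-1}$, $v=v_k$, $\alpha=\alpha_k$ and $t=\tau_k\sqrt d/\alpha_k\in[0.16,0.162]$. Fact~\ref{fact:ball}(b) gives $p\le9\alpha_k$. This bound also holds if round $1$ samples the whole ball (the case $b=1$), because $9\alpha_1>1$. Hence
\[
\theta(w_k,w^*)\le0.567\,\alpha_k+0.091\,\alpha_k<\tfrac23\,\alpha_k\le\alpha_{k+1}.
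\]
By induction and~\eqref{eq:angle}, the excess error of $w_s$ is at most $\alpha_{s+1}/\pi\le(1-\lambda)^s\le\epsilon$.

\smallskip
\noindent{\bf Samples and running time:}
By~\eqref{eq:reject}, $n_k=O(m_k/\alpha_k)=O((1-\lambda)^{-k}m_k)$, which is $O(m_k/\epsilon)$ for $k\le s$. For Steps~1 and~2(b) it suffices to minimize a convex $\frac1\tau$-Lipschitz function over a Euclidean ball of radius $\alpha$, to within $10^{-8}$. Projected subgradient descent does so in $O(\alpha^2/\tau^2)=O(d)$ iterations~\cite[Chapter~14]{SB}.
\end{proof}

\section{\textsf{Average} Works as an Update}\label{sec:average}

\textsf{Average} outputs the empirical mean of $yx$. It is shown in~\cite{ABHU} that this is inconsistent under Massart noise. It is also argued there that restricting to a band does not help, since the mean over a thin band can be nearly orthogonal to the target. That makes the mean a poor hypothesis, but it remains a good direction in which to move.

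\begin{theorem}\label{thm:average}
Let $\beta\in(0,1]$ and $\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:average} outputs a halfspace of excess error at most $\epsilon$ with probability at least $1-\delta$. It has $O(\beta^{-2}\log\frac2\epsilon)$ rounds and takes time $\mathrm{poly}(d,\frac1\beta,\frac1\epsilon,\log\frac1\delta)$. Round $k$ uses $m_k=O(d\beta^{-2}\log\frac{k+2}{\delta})$ labels and $O(m_k/(\beta r_k))$ unlabeled points, where $r_k=\sqrt2\,(1-\beta^2/80)^k$.
\end{theorem}

Any lower bound on the true Massart parameter may be used as $\beta$. With $\beta=1/2$, for example, the algorithm meets all the resource bounds of~\cite[Theorem~1]{ABHU} for every unknown noise rate up to $1/4$.

\begin{algorithm}[h]
\caption{\textsc{Averaging in the Band}}\label{alg:average}
\begin{enumerate}
\item Let $g$ be the average of $\sqrt d\,yx$ over $m_0$ labeled examples. Set $w_0=g/\|g\|$.
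\item For $k=1,\dots,s$, where $s$ is the first index with $r_s\le\epsilon$, write $w=w_{k-1}$ and $r=r_{k-1}$:
\begin{enumerate}
\item Collect $m_k$ fresh points of $S=S_{w,b}$, where $b=\beta r/(16\sqrt d)$, and query their labels.
\item Let $g$ be the average of $\sqrt d\,yx_\perp$ over them, where $x_\perp=x-(w\cdot x)w$.
\item Let $w_k$ be the unit vector in the direction of $w+\frac{\beta r}{8}\,g$.
\end{enumerate}
\item Output $w_s$.
\end{enumerate}
\end{algorithm}

\begin{proof}
Apply Fact~\ref{fact:rad} to the points $x$ or $x_\perp$, with $\phi_{x,y}(z)=\sqrt d\,yz$ and $B=1$. For the stated $m_k$ it gives $\|g-\E g\|\le\beta/8$ in every round. We also use two observations. The Massart condition gives
\begin{equation}\label{eq:corr}
\E[\,y\,(w^*\cdot x)\mid x\,]\ge\beta\,|w^*\cdot x|.
\end{equation}
And if $Z$ has density at most $1/2$, then for every real $c$,
\begin{equation}\label{eq:spread}
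\E|Z+c|=\int_0^\infty\Pr[\,|Z+c|>z\,]\,dz\ge\int_0^1(1-z)\,dz=\frac12.
\end{equation}

We show by induction that $\|w_k-w^*\|\le r_k$. In Step~1, Fact~\ref{fact:ball}(a), \eqref{eq:corr} and~\eqref{eq:spread} give $g\cdot w^*\ge\beta/2-\beta/8>0$. Thus $\|w_0-w^*\|\le\sqrt2=r_0$.

In Step~2, suppose that $\rho=\|w-w^*\|\le r\le\sqrt2$. Write $w^*=w\cos\theta+u\sin\theta$, with $u\perp w$ a unit vector and $\theta\in[0,\pi/2]$. Then $\sin\theta=\rho\cos(\theta/2)\ge\rho/\sqrt2$. As $b\le1/2$, Fact~\ref{fact:ball}(a) applies on every slice $w\cdot x=a$ of the band. Its moment bound gives $\E g\cdot u'\le1$ for all unit $u'\perp w$. So $\|\E g\|\le1$ and $\|g\|\le9/8$. Its density bound and~\eqref{eq:spread} give $\sqrt d\,\E[\,|w^*\cdot x|\mid S\,]\ge\frac12\sin\theta$. On $S$, the values $w^*\cdot x_\perp$ and $w^*\cdot x$ differ by at most $b$. Using~\eqref{eq:corr} and $(g-\E g)\perp w$, we get
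\[
g\cdot w^*\ge\frac\beta2\sin\theta-b\sqrt d-\frac\beta8\sin\theta\ge\frac{\beta\rho}{4}-\frac{\beta r}{16}.
\]
Since $g\perp w$, the vector $w+\frac{\beta r}8g$ has norm at least $1$. Normalizing it is therefore a projection onto the unit ball, and does not increase its distance to $w^*$. Hence
\begin{align*}
\|w_k-w^*\|^2&\le\rho^2-\frac{\beta r}{4}\,g\cdot w^*+\frac{\beta^2r^2}{64}\|g\|^2\\
&\le\rho\left(\rho-\frac{\beta^2r}{16}\right)+\frac{3\beta^2r^2}{80}
\le r\left(r-\frac{\beta^2r}{16}\right)+\frac{3\beta^2r^2}{80}
=\left(1-\frac{\beta^2}{40}\right)r^2\le r_k^2.
\end{align*}
This completes the induction. By~\eqref{eq:angle}, the excess error is at most $\theta(w_s,w^*)/\pi\le\|w_s-w^*\|/2\le\epsilon$. The number of unlabeled points follows from~\eqref{eq:reject}, and each point costs $O(d)$ arithmetic operations.
\end{proof}

\section{Conclusions}

The theorem of~\cite{ABHU} follows from one inequality once the error in the band is compared with the total error multiplicatively. The constant lost in that comparison, together with the worst-case charge for flipped labels, keeps this argument to small noise rates. The averaging argument uses the sign information in~\eqref{eq:corr} instead, and so reaches every rate below $1/2$. Its total number of labels scales as $\beta^{-4}$ up to logarithms, whereas $\beta^{-2}$ is attainable~\cite{YZ,ZL}. We do not know an equally short proof of that sharper bound.

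\begin{thebibliography}{99}\small

\bibitem{ABHU} P.~Awasthi, M.-F.~Balcan, N.~Haghtalab and R.~Urner. Efficient learning of linear separators under bounded noise. \emph{COLT}, 2015. arXiv:1503.03594.

\bibitem{ABHZ} P.~Awasthi, M.-F.~Balcan, N.~Haghtalab and H.~Zhang. Learning and 1-bit compressed sensing under asymmetric noise. \emph{COLT}, 2016.

\bibitem{ABL} P.~Awasthi, M.-F.~Balcan and P.~M.~Long. The power of localization for efficiently learning linear separators with noise. \emph{STOC}, 2014. arXiv:1307.8371.

\bibitem{BBZ} M.-F.~Balcan, A.~Broder and T.~Zhang. Margin based active learning. \emph{COLT}, 2007.

\bibitem{BH} M.-F.~Balcan and N.~Haghtalab. Noise in classification. In \emph{Beyond the Worst-Case Analysis of Algorithms}, Chapter~16, 2020. arXiv:2010.05080.

\bibitem{DKM} S.~Dasgupta, A.~T.~Kalai and C.~Monteleoni. Analysis of Perceptron-based active learning. \emph{JMLR}, 10:281--299, 2009.

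\bibitem{DDKWZ} I.~Diakonikolas, J.~Diakonikolas, D.~M.~Kane, P.~Wang and N.~Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

\bibitem{DKMa} I.~Diakonikolas, D.~M.~Kane and M.~Ma. Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508.

\bibitem{DKTZ} I.~Diakonikolas, V.~Kontonis, C.~Tzamos and N.~Zarifis. Learning halfspaces with Massart noise under structured distributions. \emph{COLT}, 2020. arXiv:2002.05632.

\bibitem{HKY} S.~Hanneke, V.~Kanade and L.~Yang. Learning with a drifting target concept. \emph{ALT}, 2015.

\bibitem{KLS} A.~R.~Klivans, P.~M.~Long and R.~A.~Servedio. Learning halfspaces with malicious noise. \emph{JMLR}, 10:2715--2740, 2009.

\bibitem{Servedio} R.~A.~Servedio. \emph{Efficient Algorithms in Computational Learning Theory}. PhD thesis, Harvard University, 2001.

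\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{YZ} S.~Yan and C.~Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. \emph{NIPS}, 2017. arXiv:1702.05581.

\bibitem{Zhang} C.~Zhang. Efficient active learning of sparse halfspaces. \emph{COLT}, 2018. arXiv:1805.02350.

\bibitem{ZL} C.~Zhang and Y.~Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. \emph{COLT}, 2021. arXiv:2102.05312.

\bibitem{ZSA} C.~Zhang, J.~Shen and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. \emph{NeurIPS}, 2020. arXiv:2002.04840.

\end{thebibliography}

\appendix
\section{Marginals of the Uniform Distribution}\label{app:ball}

\begin{proof}[Proof of Fact~\ref{fact:ball}]
Let $V_n$ be the volume of the unit ball of $\R^n$. A coordinate of a uniform point in that ball has second moment $1/(n+2)$. Its density on $[-1,1]$ is $(1-z^2)^{(n-1)/2}/I_n$, where $I_n=\int_{-1}^1(1-z^2)^{(n-1)/2}\,dz=V_n/V_{n-1}$. Since $I_n$ decreases with $n$,
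\[
I_n^2\ge I_nI_{n+1}=\frac{V_{n+1}}{V_{n-1}}=\frac{2\pi}{n+1},
\]
so the density is at most $\sqrt{(n+1)/(2\pi)}$.

(a) Taking $n=d$ gives the first claim, because $\frac{d+1}{2\pi d}\le\frac14$ for $d\ge2$. Given $w\cdot x=a$, the component of $x$ orthogonal to $w$ is uniform on a $(d-1)$-dimensional ball of radius $\sqrt{1-a^2}\in[\sqrt3/2,1]$. So $\sqrt d\,(u\cdot x)$ has conditional second moment at most $\frac d{d+1}$, and conditional density at most $\frac{2}{\sqrt3}\cdot\frac1{\sqrt{2\pi}}<\frac12$.

(b) The upper bound follows from the density bound. The density of $w\cdot x$ is nonincreasing in $|w\cdot x|$, so $\Pr[S_{w,b}]/b$ is nonincreasing in $b$. At $b=2/\sqrt d$, Chebyshev's inequality gives $\Pr[S_{w,b}]\ge3/4$. Hence $\Pr[S_{w,b}]\ge\frac38\,b\sqrt d$ for all $b\le2/\sqrt d$.
\end{proof}

\end{document}
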